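# Nearly Minimax-Optimal Regret under Strong Corruption for Nonlinear Contextual Bandits and Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the function class has low eluder dimension, an adversary who corrupts the feedback after seeing the agent's action can be tolerated at a cost additive in the corruption level $\zeta$ (Ye et al., 2023). The known bounds of this kind are suboptimal in the term that grows with the number of rounds $T$. We show that both terms can be optimal at once. For contextual bandits with $A$ actions, eluder dimension $d$ and covering number $N$, we prove regret $\tilde{\mathcal O}(\sqrt{AT\ln N}+\min\{d\zeta,\sqrt{AT\zeta}\})$. For episodic MDPs with horizon $H$ and total eluder dimension $\dim$, we prove regret $\tilde{\mathcal O}(\sqrt{T\dim\ln N}+\zeta\dim)$ plus a lower-order term. This removes a factor $\sqrt H$ and the covering number of the bonus class from the previous leading term, with an algorithm that is oracle-efficient and adapts to the variance. For linear MDPs, the leading term improves from $d^{3/2}H\sqrt T$ to $d\sqrt{HT}$. Lower bounds show that the terms in $T$ and $\zeta$ are tight up to logarithmic factors.

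## 1 Introduction

We consider contextual bandits and episodic Markov decision processes (MDPs) in which an adversary tampers with rewards and transitions, and values are approximated by a general function class $\mathcal F$. The adversary is *strong*: it acts after seeing the agent's action and is charged only at the state-action pairs actually visited. This models, for example, fake feedback on an item that has just been recommended.

Performance is measured by the regret over $T$ rounds as a function of the total corruption $\zeta$. He et al. (2022) found the optimal rate for linear contextual bandits by giving less weight to uncertain samples. Ye et al. (2023) extended this weighting to classes of low eluder dimension and proved the bounds
$$
\tilde{\mathcal O}\big(\sqrt{dT\ln N}+d\zeta\big)\ \text{ for bandits},\qquad
\tilde{\mathcal O}\big(\sqrt{TH\dim\ln(NN_b)}+\zeta\dim\big)\ \text{ for MDPs}. \tag{1}
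$$
Here $\dim$ is the sum of the eluder dimensions over the $H$ steps, and $N$ and $N_b$ are the covering numbers of $\mathcal F$ and of a class of bonuses. To our knowledge, these remain the best additive bounds in this model.

Better leading terms are known without corruption: $\sqrt{AT\ln N}$ for bandits with $A$ actions (Foster and Rakhlin, 2020), and $\sqrt{T\dim\ln N}$ for MDPs (Agarwal et al., 2023; Zhao et al., 2024). Both rely on devices that a strong adversary can exploit. The bandit algorithm plays some actions rarely, and these are cheap to corrupt. The MDP algorithms give large weights to samples of low variance, which magnifies any corruption of those samples. Ye et al. (2023) left the combination of variance weighting and uncertainty weighting for future work.

We show that the better leading terms are compatible with an optimal corruption term. Our contributions are as follows.

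- For contextual bandits, we prove regret $\tilde{\mathcal O}(\sqrt{AT\ln N}+\min\{d\zeta,\sqrt{AT\zeta}\})$. The eluder dimension now multiplies only the corruption.
- For MDPs, we give two algorithms with regret $\tilde{\mathcal O}(\sqrt{T\dim\ln N}+\zeta\dim)$ plus a lower-order term, where $T$ can be replaced by a total variance. The first uses regression and bonus oracles, and its lower-order term is $H\dim^2\ln(NN_b)$. The second is not computationally efficient, but it needs no bonus class and its lower-order term is $H\dim\ln N$.
- We prove lower bounds matching the terms in $T$ and $\zeta$. In particular, the second MDP algorithm is minimax optimal up to logarithms for every $T$ once $\zeta\ge H\ln N$, and for every $\zeta$ once $T\ge H^2\dim\ln N$.

### 1.1 Related Work

We compare with the closest papers here and leave the rest to Appendix A.

*Models.* Our corruption model contains that of Ye et al. (2023), and we use their completeness condition (Remark 2.3). Agarwal et al. (2023) and Zhao et al. (2024) also assume completeness for second moments, and they do not treat adversarial corruption.

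*Algorithms.* The uncertainty weights in Algorithms 1 and 2 come from He et al. (2022) and Ye et al. (2023). Algorithm 1 switches between an uncertain action and inverse gap weighting, as Jia et al. (2024) did to obtain variance-dependent bounds. Algorithm 2 follows the design of LSVI-UCB++ (He et al., 2023) and MQL-UCB (Zhao et al., 2024). It borrows their monotone upper and lower estimates, rare updates, and decomposition of the noise around the optimal value. Algorithm 3 keeps a version space, as GOLF does (Jin et al., 2021), and acts greedily on its pointwise maximum, as Wen and Van Roy (2013) did for deterministic systems. Its tests adapt betting methods (Waudby-Smith and Ramdas, 2024; Li and Jun, 2025) and the clipping of Zhang et al. (2021), which Wei et al. (2022) applied to corruption.

*Analysis.* The new work is to stop corruption from spreading through these components. For bandits, a relabeling rule protects the online regression oracle. For MDPs, corruption also inflates the variance estimates, and we show that this does not enlarge the coefficient of $\zeta$.

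## 2 Preliminaries

**Notations.** We write $z=(x,a)$, $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $[y]_a^b=(y\vee a)\wedge b$. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde{\mathcal O}$ also hides polylogarithmic factors, but never a log-covering number. Functions are assumed measurable, and the maxima and minima in the algorithms are assumed to be attained.

### 2.1 Nonlinear Contextual Bandits with Corruption

In round $t$, the agent sees an arbitrary context $x_t$, plays $a_t$ and receives $r_t\in[0,1]$. The clean mean reward is $\bar r(z)$. The corruption level is $\zeta$ if, almost surely,
$$\sum_t\big|\mathbb E[r_t\mid\text{past},z_t]-\bar r(z_t)\big|\le\zeta .$$
The regret is $\mathrm{Reg}(T)=\sum_t[\max_a\bar r(x_t,a)-\bar r(z_t)]$. This is the case $H=1$ of the model below.

Rewards with $\mathcal O(1)$-sub-Gaussian noise reduce to this case at a logarithmic cost. Clipping them at $\pm\mathcal O(\sqrt{\ln T})$ adds at most $1/T$ to the corruption of each round, and we then rescale.

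### 2.2 Nonlinear MDPs with Corruption

At step $h\in[H]$, the clean MDP draws a reward in $[0,1]$ and a next state from a law that depends on $z$. Let $\bar r^h(z)$ be the mean reward. Let $P^hV(z)$ and $\mathbb V^hV(z)$ be the mean and variance of $V$ at the next state, and put $\mathcal T^hV=\bar r^h+P^hV$.

The clean value functions are $V_\pi^h$ and $V_*^h=\max_a\mathcal T^hV_*^{h+1}$. We assume $V_*^h\le1$, which holds when the total reward from every state is at most one. Let $\mathcal I^h$ be the set of all functions $\mathcal X\to[0,1]$ for $h\le H$, and let $\mathcal I^{H+1}=\{0\}$.

In episode $t$, the agent picks a deterministic Markov policy $\pi_t$ and the adversary picks $x_t^1$. After seeing $z_t^h$, the adversary chooses the law of $(r_t^h,x_t^{h+1})\in[0,1]\times\mathcal X$. We write $\mathbb E_t^h$ for the expectation under this law. The regret is $\mathrm{Reg}(T)=\sum_t[V_*^1(x_t^1)-V_{\pi_t}^1(x_t^1)]$.

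**Definition 2.1 (Cumulative corruption).** Let
$$\zeta_t^h=\sup_{V\in\mathcal I^{h+1}}\big|\mathbb E_t^h[r_t^h+V(x_t^{h+1})]-\mathcal T^hV(z_t^h)\big|.$$
The corruption level is $\zeta$ if $\sum_t\zeta_t^h\le\zeta$ almost surely for every $h$.

The agent knows $\zeta$. We take $1\le\zeta\le T/2$, since smaller levels can be rounded up and larger ones make our upper bounds trivial.

**Assumption 2.2.** Every $f\in\mathcal F^h$ has $\|f\|_\infty\le T$. For every $V\in\mathcal I^{h+1}$, some $f\in\mathcal F^h$ with values in $[0,2]$ satisfies $\|f-\mathcal T^hV\|_\infty\le\zeta/T$.

**Remark 2.3.** Ye et al. (2023) assume an operator $\mathcal T_b^h$ that maps every $[0,1]$-valued function into $\mathcal F^h$, and they measure its distance from the environment in two ways. If the distance is summed along the realized trajectories, $\mathcal T_b^h$ is our clean operator and Definition 2.1 applies. If the sum is at most $\zeta$ along every sequence, then the distance is at most $\zeta/T$ everywhere. In that case Assumption 2.2 holds for the environment itself, with no adversary.

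To describe the noise, fix a known $\chi\in\{0,1\}$ such that
$$\mathbb E_t^h\big(r_t^h-\bar r^h(z_t^h)\big)^2\le\chi\bar r^h(z_t^h)+\zeta_t^h. \tag{2}$$
The choice $\chi=1$ is always valid, because $(r-\bar r)^2\le(1-2\bar r)r+\bar r^2$. The choice $\chi=0$ is valid when the observed reward is determined by the past and $z_t^h$. Define
$$v^h[V]=\chi\bar r^h+\mathbb V^hV,\qquad v_*^h=v^h[V_*^{h+1}],\qquad \mathrm{Var}_T=\sum_{t,h}v_*^h(z_t^h).$$

### 2.3 Eluder Dimension and Covering Number

**Definition 2.4 (Russo and Van Roy, 2013).** A point $z$ is $\alpha$-independent of $z_1,\dots,z_n$ if some $f,g\in\mathcal F$ satisfy $\sum_i(f-g)(z_i)^2\le\alpha^2$ and $|(f-g)(z)|>\alpha$. The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence in which, for some $\alpha'\ge\alpha$, every point is $\alpha'$-independent of the earlier ones.

Put $d_h=1\vee\dim_E(\mathcal F^h,1/T)$ and $\dim=\sum_hd_h$. The bounds (1) use the scale $\sqrt{\ln N/T}$ instead. Our comparisons with (1) are therefore meant for classes whose complexity grows polylogarithmically in the inverse scale, such as generalized linear classes.

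Let $N$ be the largest sup-norm covering number of the classes $\mathcal F^h$ at scale $T^{-2}/2$. Any subset of $\mathcal F^h$ with pairwise distances above $T^{-2}$ has at most $N$ elements. Let $\mathcal N^h$ be a maximal such subset of the $[0,2]$-valued members of $\mathcal F^h$. Throughout,
$$\varepsilon=2\zeta/T,\qquad J=\lceil\log_2(2T)\rceil,\qquad \iota=\ln(60HJN^6/\delta),$$
where $\delta\in(0,1)$. For each $V\in\mathcal I^{h+1}$, we fix $g^h[V]\in\mathcal N^h$ with $\|g^h[V]-\mathcal T^hV\|_\infty\le\varepsilon$.

## 3 Algorithms

Given weights $\sigma_s^h$, define the weighted least-squares estimate and the uncertainty
$$
\hat f_t^h[U]\in\operatorname*{argmin}_{f\in\mathcal F^h}\sum_{s<t}\frac{\big(f(z_s^h)-r_s^h-U(x_s^{h+1})\big)^2}{(\sigma_s^h)^2},\qquad
D_t^h(z)=\sup_{e\in\mathcal F^h-\mathcal F^h}\frac{|e(z)|}{\|e\|_{t,h}},
$$
where $\|e\|_{t,h}^2=1+\sum_{s<t}e(z_s^h)^2/(\sigma_s^h)^2$. For a parameter $\kappa\ge2$ specified below, let
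$$\beta=300\sqrt\iota,\qquad\Lambda=(\zeta+2\kappa\iota)/\sqrt\iota .$$

### 3.1 Bandits with General Function Approximation

We drop the index $h$. SquareCB (Foster and Rakhlin, 2020) turns the predictions $\hat y_t\in[0,1]$ of an online regression oracle into actions. We need an oracle such that, for any labels $y_t\in[0,1]$,
$$\sum_t\Big[(\hat y_t(z_t)-y_t)^2-\big((1\wedge f(z_t))-y_t\big)^2\Big]\le2\ln N\quad\text{for all }f\in\mathcal N. \tag{3}$$
Exponential weights with rate $1/2$ has this property (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Corruption enters (3) multiplied by the oracle's error. It is harmless when that error is $\mathcal O(\iota/\zeta)$, and our algorithm passes observed rewards to the oracle only in this case.

> **Algorithm 1: CR-SquareCB.** Input $\gamma>0$. Set $\kappa=2$ and $\theta_0=\beta/\Lambda$. In each round $t$:
>
> 1. Let $\hat g_t=[\hat f_t[0]]_0^1$ and $\mathcal A_t=\{a:(\hat g_t+\beta D_t)(x_t,a)\ge\max_{a'}(\hat g_t-\beta D_t)(x_t,a')\}$.
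> 2. If $\max_{a\in\mathcal A_t}D_t(x_t,a)>1/\Lambda$, play a maximizer.
> 3. Otherwise, let $\hat a$ maximize $\hat y_t(x_t,\cdot)$ on $\mathcal A_t$. Play each $a\in\mathcal A_t\setminus\{\hat a\}$ with probability $1/\big(|\mathcal A_t|+\gamma(\hat y_t(x_t,\hat a)-\hat y_t(x_t,a))\big)$, and play $\hat a$ with the remaining probability. Send $z_t$ to the oracle with the label $y_t=r_t$ if $|\hat y_t(z_t)-\hat g_t(z_t)|\le5\theta_0$, and with the label $y_t=\hat g_t(z_t)$ if not.
> 4. Set $\sigma_t^2=1\vee\Lambda D_t(z_t)$.

In *plain mode*, the algorithm always runs line 3 with $\mathcal A_t=\mathcal A$ and $y_t=r_t$. This is ordinary SquareCB.

### 3.2 MDPs with General Function Approximation

Both MDP algorithms estimate variances through
$$\mathsf v(g_0,g_1,g_2)=(\chi-1)g_0+g_2-(g_1-g_0)^2,$$
which satisfies $\mathsf v(\mathcal T^h0,\mathcal T^hV,\mathcal T^hV^2)=v^h[V]$. Like the algorithms of Ye et al. (2023) and Zhao et al. (2024), the first one needs a bonus class.

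**Assumption 3.1.** For any weighted data set, an oracle returns $b\in\mathcal B$ with $D_t^h\le b\le2D_t^h$. The class $\mathcal B$ contains a sup-norm $T^{-2}$-cover of itself of size $N_b$.

> **Algorithm 2: CR-LSVI with variance weights.** Set $K=600J^3\dim$ and $\kappa=2+(K+1)\ln(NN_b)/\iota$. Start with $\overline Q^h=1$ and $\underline Q^h=0$ for $h\le H$. Let $\overline V^h,\underline V^h$ denote their maxima over actions, with $\overline V^{H+1}=\underline V^{H+1}=0$. In each episode $t$:
>
> 1. Let $\tau$ be the time of the last update. If $t=1$, or $\sum_{s=\tau}^{t-1}q_s^h\ge1$ for some $h$, update as follows for $h=H,\dots,1$.
>    - For $(U_0,\dots,U_3)=(0,\overline V^{h+1},(\overline V^{h+1})^2,\underline V^{h+1})$, compute $\hat g_i=[\hat f_t^h[U_i]]_0^2$.
>    - Get $b^h$ from the bonus oracle and set $\theta^h=2\wedge(\beta b^h+\varepsilon)$.
>    - Set $\overline Q^h\leftarrow\overline Q^h\wedge(\hat g_1+\theta^h)$ and $\underline Q^h\leftarrow\underline Q^h\vee(1\wedge(\hat g_3-\theta^h))$.
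>    - Set $\hat v^h=2\big(\mathsf v(\hat g_0,\hat g_1,\hat g_2)+8\theta^h\big)+\kappa(\hat g_1-\hat g_3+2\theta^h)$.
> 2. Play the greedy policy of $\overline Q$.
> 3. Set $(\sigma_t^h)^2=\hat v^h(z_t^h)\vee\Lambda b^h(z_t^h)\vee T^{-1}$ and $q_t^h=1\wedge\big(b^h(z_t^h)/\sigma_t^h\big)^2$.

A subscript $t$ denotes the version of a function in force during episode $t$.

The second algorithm has no bonuses and no weights. Let $V_f(x)=1\wedge\max_af(x,a)$, $\mathcal N^{H+1}=\{0\}$ and $\eta=\iota/(16(\zeta+\iota))$. The candidate variance functions are
$$\mathcal S^h=\{(\mathsf v(g_0,g_1,g_2)\vee0)+8\varepsilon:\ g_0,g_1,g_2\in\mathcal N^h\}.$$
To test whether $f$ is the backup of $V_{f'}$, we bet against it on behalf of each alternative $g\in\mathcal N^h$ and each $v\in\mathcal S^h$. The stake is
$$u_{f,g,v}=\operatorname{sign}(f-g)\,\min\Big\{\eta,\frac{|f-g|}{8v}\Big\}.$$
Division by $v$ acts as a variance weight, and the cap $\eta$ limits the effect of corruption.

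> **Algorithm 3: CR-Elimination.** At the start, all pairs $(f,f')\in\mathcal N^h\times\mathcal N^{h+1}$ are active. In each episode $t$:
>
> 1. Permanently deactivate $(f,f')$ if, for some $g\in\mathcal N^h$ and $v\in\mathcal S^h$,
> $$\sum_{s<t}\ln\Big(1+u_{f,g,v}(z_s^h)\big(f(z_s^h)-r_s^h-V_{f'}(x_s^{h+1})\big)\Big)>2\iota .$$
> 2. Let $\mathcal C_t^{H+1}=\{0\}$ and $\mathcal C_t^h=\{f:(f,f')\text{ is active for some }f'\in\mathcal C_t^{h+1}\}$.
> 3. Play $\pi_t^h(x)\in\operatorname{argmax}_a\max_{f\in\mathcal C_t^h}f(x,a)$, acting arbitrarily if $\mathcal C_t^h$ is empty.

## 4 Main Results

### 4.1 Bandits with General Function Approximation

**Theorem 4.1.** Let $H=1$, $|\mathcal A|=A$ and $d=d_1$, and let Assumption 2.2 hold. If $\iota<\zeta<AT/d^2$, run Algorithm 1 with $\gamma=\sqrt{AT/\iota}$. Otherwise, run it in plain mode with $\gamma=\sqrt{AT/(\iota+\zeta)}$. With probability at least $1-\delta$,
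$$\mathrm{Reg}(T)\lesssim\sqrt{AT\iota}+J^3\min\big\{d\zeta,\sqrt{AT\zeta}\big\}.$$

**Interpretation.** For $A\le d$, this is at least as good as both (1) and the SquareCB bound $\sqrt{AT(\ln N+\zeta)}$, up to logarithms. It can be polynomially better than both. If $A$ and $\ln N$ are polylogarithmic and $d=\zeta=T^{1/4}$, the two earlier bounds are $T^{5/8}$ and ours is $T^{1/2}$. For $A>d$, the bound (1) remains available.

### 4.2 MDPs with General Function Approximation

**Theorem 4.2.** Under Assumptions 2.2 and 3.1, Algorithm 2 solves at most $4H(K+1)$ regression problems, where $K=600J^3\dim$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim\sqrt{K\iota\,\mathrm{Var}_T}+K\zeta+HK^2(\iota+\ln N_b).$$

**Theorem 4.3.** Under Assumption 2.2 alone, Algorithm 3 satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim J\sqrt{\iota\dim\cdot\mathrm{Var}_T}+J\zeta\dim+J^2H\iota\dim .$$

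In both theorems, $\mathrm{Var}_T$ may be replaced by $\sum_tV_*^1(x_t^1)$, and hence by $T$.

**Interpretation.** Compared with (1), the leading term loses a factor $\sqrt H$ and the dependence on $N_b$, while the corruption term is unchanged. The regret is at most $T$, and $T\wedge H\iota\dim\le\sqrt{TH\iota\dim}$. So Theorem 4.3 is never worse than (1), up to logarithms. With deterministic clean transitions and noiseless rewards, the leading term vanishes.

Consider a linear MDP, where $\mathcal T^hV=w^\top\phi$ for known features $\phi\in\mathbb R^d$ with $\|\phi\|\le1$ and some $\|w\|\le2\sqrt d$. For this linear class, $\dim=\tilde{\mathcal O}(dH)$ (Russo and Van Roy, 2013) and $\ln N=\tilde{\mathcal O}(d)$. The uncertainty $D_t^h$ is an elliptical norm of $\phi$, so $\ln N_b=\tilde{\mathcal O}(d^2)$. With a finite action set, we obtain the following comparison.

| Algorithm | Regret, up to logarithms | Polynomial time |
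|---|---|---|
| Ye et al. (2023) | $d^{3/2}H\sqrt T+dH\zeta$ | yes |
| Algorithm 2 | $d\sqrt{HT}+dH\zeta+d^4H^3$ | yes |
| Algorithm 3 | $d\sqrt{HT}+dH\zeta+d^2H^2$ | no |
| Lower bound (Theorem 4.5) | $T\wedge(d\sqrt{HT}+dH\zeta)$ | |

### 4.3 Lower Bounds

**Theorem 4.4.** Let $A\ge4$, $1\le k\le m$, $T\ge kA$ and $1\le\zeta\le T/A$. There is a class with $A$ actions, $d\le mA$ and $N\le A^k+mA$ for which every algorithm has, on some realizable bandit instance with corruption level $\zeta$,
$$\mathbb E\,\mathrm{Reg}(T)\gtrsim\sqrt{kAT}+\min\big\{mA\zeta,\sqrt{AT\zeta}\big\}.$$

**Theorem 4.5.** Let $m\ge1$ and $n\ge4$. There are classes with $d_h=\tilde{\mathcal O}(mn)$ and $\ln N\lesssim m\ln n+\ln T$ for which every algorithm has, on some MDP satisfying Assumption 2.2 with corruption level $\zeta$,
$$\mathbb E\,\mathrm{Reg}(T)\gtrsim T\wedge\big(m\sqrt{nHT}+Hmn\zeta\big).$$
This MDP is linear in known features of dimension $2mn+1$.

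**Interpretation.** Up to logarithms, Theorem 4.4 matches Theorem 4.1 whenever $d\ge A\ln N$. Theorem 4.5 matches $\sqrt{T\dim\ln N}+\zeta\dim$ whenever $\dim\ge H\ln N$. We do not prove that the lower-order terms in Theorems 4.2 and 4.3 are necessary.

### 4.4 Unknown Corruption Level

The algorithms use $\zeta$ only as an upper bound. If they are run with a guess $\bar\zeta$, the upper bounds hold with $\bar\zeta$ in place of $\zeta$ for every true level $\zeta\le\bar\zeta$. For MDPs, the choice $\bar\zeta=\sqrt{T\iota/\dim}$ preserves the optimal leading term. By Theorem 4.5, no algorithm attains that rate, when it is nontrivial, at levels larger by more than logarithmic factors.

## 5 Proof Sketch

We outline the MDP proofs, which have three steps. The bandit proof is in Appendix B.

**Step I: Regret under two-sided estimates.** Suppose that $\underline V_t$ and $\overline V_t$ enclose $V_*$, and that their one-sided Bellman errors at the visited pairs are at most $w_t^h$. Let $R=\sum_{t,h}w_t^h+H\zeta+H^2\iota$. Then the regret is $\mathcal O(R)$. Also, the expected gap between the two estimates at the next state sums to $\mathcal O(HR)$ over all episodes and steps.

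**Step II: A confidence radius free of corruption.** The estimates tighten monotonically. The variance of any later regression target at an old sample is therefore controlled by $v_*^h$ and the gap in force when that sample was collected. The floor $\Lambda b^h$ in Algorithm 2 and the cap $\eta$ in Algorithm 3 keep the total effect of corruption at the level of the noise. This applies to its effect on both means and second moments. The squared confidence radius is then $\mathcal O(\iota)$.

**Step III: Bound the sum of widths.** For Algorithm 2, we arrive at
$$R\lesssim\sqrt{K\iota(\mathrm{Var}_T+\kappa HR)}+K(\zeta+\kappa\iota)+H^2\iota. \tag{4}$$
Corruption enlarges $R$, and through it the variance estimates, by the large factor $\kappa H$. That factor appears only under the square root, so solving (4) moves it into a term free of $\zeta$.

For Algorithm 3, the tests control a loss that is quadratic for small errors and linear for large ones. The following lemma converts this into a bound on the widths.

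**Lemma 5.1.** Let $z_1,\dots,z_T$ be any points, $\sigma_t>0$ and $\Sigma=\sum_t\sigma_t^2$. Suppose that $e_t\in\mathcal F^h-\mathcal F^h$ satisfy $|e_t(z_t)|\le2$ and
$$\sum_{s<t}\min\big\{\eta|e_t(z_s)|,\ e_t(z_s)^2/\sigma_s^2\big\}\le B\quad\text{for all }t.$$
Then $\sum_t|e_t(z_t)|\le1+4d_h+2J\big(d_hB/\eta+\sqrt{d_hB\Sigma}\big)$.

## 6 Conclusions

Robustness to a strong adversary does not require a suboptimal leading term. For bandits with few actions, the eluder dimension is needed only in the corruption term. For MDPs, variance weighting and uncertainty weighting together attain the optimal terms in both $T$ and $\zeta$.

Our results leave two gaps. Our upper and lower bounds for MDPs do not match when $\zeta<H\ln N$ and $T<H^2\dim\ln N$ both hold. Also, the efficient algorithm has a larger lower-order term than the inefficient one.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
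- Agarwal, A., Jin, Y., and Zhang, T. (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bogunovic, I., Losalka, A., Krause, A., and Scarlett, J. (2021). Stochastic linear bandits robust to adversarial attacks. *AISTATS*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Di, Q. and Gu, Q. (2026). Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.
- Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- He, J., Zhou, D., Zhang, T., and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
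- Jia, Z., Qian, J., Rakhlin, A., and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? *NeurIPS*.
- Jin, C., Liu, Q., and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Kim, S., Lee, J., and Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Li, Y. and Jun, K.-S. (2025). Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584.
- Liu, H., Tajdini, A., Wagenmaker, A., and Wei, C.-Y. (2024). Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*.
- Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. (2021). Corruption-robust exploration in episodic reinforcement learning. *COLT*.
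- Qin, H. and Zhang, C. (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Wei, C.-Y., Dann, C., and Zimmert, J. (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.
- Wen, Z. and Van Roy, B. (2013). Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- Ye, C., Xiong, W., Gu, Q., and Zhang, T. (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*.
- Ye, C., He, J., Gu, Q., and Zhang, T. (2024). Towards robust model-based reinforcement learning against adversarial corruption. *ICML*.
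- Zhang, Z., Yang, J., Ji, X., and Du, S. S. (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*.
- Zhao, H., He, J., and Gu, Q. (2024). A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. *NeurIPS*.
- Zhao, Q., Di, Q., He, J., Zhao, H., Ji, K., and Gu, Q. (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## A Additional Related Work

**Corruption-robust bandits.** Lykouris et al. (2018) introduced the model with a *weak* adversary, who commits to the corruption before the action is drawn. Bogunovic et al. (2021) proved the lower bound $\Omega(d\zeta)$ for linear bandits with a strong adversary. Liu et al. (2024) showed that a weak adversary costs only $\sqrt d\,\zeta$ for a fixed action set. Recent work treats adversarial linear bandits (Di and Gu, 2026) and heteroskedastic generalized linear bandits (Kim et al., 2026). For general classes, Qin and Zhang (2026) give a corruption guarantee using an offline regression oracle.

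**Corruption-robust MDPs.** Lykouris et al. (2021) began the study of corrupted transitions. Wei et al. (2022) obtained additive bounds for tabular and linear MDPs against a weak adversary with an unknown budget. Ye et al. (2024) extended uncertainty weighting to classes of transition models.

**Variance-aware learning.** Azar et al. (2017) used the law of total variance to sharpen the dependence of regret on the horizon. Zhou et al. (2021) applied variance-weighted regression to MDPs, and Zhou and Gu (2022) added an uncertainty floor to the weights. Zhao et al. (2026) is a recent study of variance-aware learning in linear MDPs.

## B Proof for Contextual Bandits

In all proofs of upper bounds we assume $T\ge300\iota$. Otherwise, the bound $\mathrm{Reg}(T)\le T$ suffices.

Take $\chi=1$ and let $g=1\wedge g^1[0]$. Since $\|g-\bar r\|_\infty\le\varepsilon$, replacing $\bar r$ by $g$ changes the regret by at most $4\zeta\le4\min\{d\zeta,\sqrt{AT\zeta}\}$.

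### B.1 Step I: Rounds with Large Uncertainty

This step is not needed in plain mode. Since $\sigma_t^2\ge1\ge v_*$, Lemma F.4 shows that, with probability at least $1-\delta/2$, we have $|\hat g_t-g|\le\beta D_t$ for all $t$. Then $\mathcal A_t$ contains a maximizer $a^*$ of $g(x_t,\cdot)$, and every $a\in\mathcal A_t$ satisfies
$$g(x_t,a^*)-g(x_t,a)\le2\beta D_t(x_t,a^*)+2\beta D_t(x_t,a).$$
When line 2 is used, $\sigma_t^2=\Lambda D_t(z_t)$. The regret of such a round is therefore at most
$$1\wedge4\beta D_t(z_t)\le4\beta\Lambda\big(1\wedge D_t(z_t)^2/\sigma_t^2\big).$$
By Lemma D.2, these rounds contribute $\mathcal O(J^3d(\zeta+\iota))$ in total.

### B.2 Step II: Error of the Online Oracle

In the rest of the proof, sums run over the rounds that use line 3. Let $e_t=\hat y_t(z_t)-g(z_t)$. Inequality (3) reads
$$\sum_t\big[e_t^2-2e_t(y_t-g(z_t))\big]\le2\ln N .$$
Outside plain mode, these rounds have $|\hat g_t(z_t)-g(z_t)|\le\theta_0$.

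If the label was replaced, then $|e_t|\ge4\theta_0$ and $|y_t-g(z_t)|\le\theta_0$. So the summand is at least $e_t^2/2$.

Let $I$ be the set of rounds in which the label was kept. There $|e_t|\le M$, with $M=6\theta_0$, or $M=1$ in plain mode. Membership in $I$ is decided before $r_t$ is drawn. The conditional mean of $r_t-g(z_t)$ has absolute value at most $\zeta_t+\varepsilon$, and these bounds sum to at most $3\zeta$. Lemma F.1(a), applied to $e_t(r_t-g(z_t))/4$, gives
$$2\sum_{t\in I}e_t(r_t-g(z_t))\le6M\zeta+\tfrac12\sum_{t\in I}e_t^2+8\iota .$$
Hence $\sum_te_t^2\lesssim\iota+M\zeta$. Since $\theta_0\zeta\le300\iota$, this is $\mathcal O(\iota)$ outside plain mode. In plain mode it is $\mathcal O(\iota+\zeta)$.

### B.3 Step III: Bound the Regret

We use Lemma 3 of Foster and Rakhlin (2020). For any $[0,1]$-valued $\hat y_t$ and $g$, the distribution $p_t$ in line 3 satisfies
$$\mathbb E_{a\sim p_t}\Big[\max_{a'\in\mathcal A_t}g(x_t,a')-g(x_t,a)\Big]\le\frac{2|\mathcal A_t|}\gamma+\frac\gamma4\,\mathbb E_{a\sim p_t}\big[(\hat y_t-g)(x_t,a)^2\big].$$
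Apply Lemma F.1(a) to the left side and Lemma F.1(b), with $\lambda=1$, to the right side. The realized regret of these rounds is then
$$\mathcal O\Big(AT/\gamma+\gamma\Big(\iota+\sum_te_t^2\Big)+\iota\Big).$$
The total regret is $\mathcal O(\sqrt{AT\iota}+J^3d(\zeta+\iota))$ outside plain mode and $\mathcal O(\sqrt{AT(\iota+\zeta)})$ in plain mode. The rule for choosing the mode now gives Theorem 4.1. The failure probability is at most $\delta/2+3\exp(-\iota)\le\delta$. ∎

## C Proof for the MDP Case

### C.1 Step I: Regret under Two-Sided Estimates

Let $\underline V_t^h,\overline V_t^h\in\mathcal I^h$ be determined before episode $t$. We call them *valid with widths* $w_t^h\ge0$ if, for all $t$ and $h$,
$$\underline V_t^h\le\overline V_t^h,\qquad\underline V_t^h\le V_*^h\le\overline V_t^h+H\varepsilon, \tag{5}$$
$$\overline V_t^h(x_t^h)\le\mathcal T^h\overline V_t^{h+1}(z_t^h)+w_t^h,\qquad\underline V_t^h(x_t^h)\ge\mathcal T^h\underline V_t^{h+1}(z_t^h)-w_t^h. \tag{6}$$
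Define
$$G_t^h=0\vee\big(\overline V_t^h-(\underline V_t^h\wedge V_{\pi_t}^h)\big),\qquad\rho_t^h=P^hG_t^{h+1}(z_t^h)+H\varepsilon,\qquad R=\sum_{t,h}w_t^h+H\zeta+H^2\iota .$$

**Lemma C.1.** Outside an event of probability $H\exp(-\iota)$, validity implies $\mathrm{Reg}(T)\le8R$ and $\sum_{t,h}\rho_t^h\le8HR$.

*Proof.* Let $S_h=\sum_tG_t^h(x_t^h)$ and $S_h'=\sum_tP^hG_t^{h+1}(z_t^h)$. We have $V_{\pi_t}^h(x_t^h)=\mathcal T^hV_{\pi_t}^{h+1}(z_t^h)$, and $\mathcal T^h$ is monotone. So (6) gives
$$S_h\le S_h'+2\sum_tw_t^h .$$
Lemma F.2(a) and Lemma F.1(b) with $\lambda=1/H$ give
$$S_h'\le(1+1/H)S_{h+1}+2H\iota+2\zeta .$$
Since $S_{H+1}=0$ and $(1+1/H)^H\le3$, both $S_h$ and $S_h'$ are at most $6R$. By (5), $\mathrm{Reg}(T)\le S_1+TH\varepsilon\le8R$. Similarly, $\sum\rho_t^h\le6HR+2H^2\zeta\le8HR$. ∎

### C.2 Step II: Confidence Radius for Algorithm 2

**Lemma C.2.** On every run, $\sum_{t,h}q_t^h\le K$, and there are at most $K+1$ updates.

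*Proof.* If episode $t$ has no update, then $\sum_{s=\tau}^{t-1}(b_\tau^h(z_s^h)/\sigma_s^h)^2<1$ for every $h$. Each $e\in\mathcal F^h-\mathcal F^h$ satisfies $|e|\le b_\tau^h\|e\|_{\tau,h}$. Hence $\|e\|_{t,h}^2\le2\|e\|_{\tau,h}^2$, which gives $D_\tau^h\le\sqrt2D_t^h$. Therefore $(b_t^h)^2\le8(D_t^h)^2$ in every episode, and Lemma D.2 gives the first claim. Each update after the first uses up at least one unit of $\sum q_t^h$. ∎

**Lemma C.3.** On the event of Lemma F.4, the estimates of Algorithm 2 are valid with widths $w_t^h=2\theta_t^h(z_t^h)$. Moreover, with $\Gamma_t^h=\overline V_t^h-\underline V_t^h$,
$$v_*^h\vee\kappa P^h\Gamma_t^{h+1}\le\hat v_t^h\le4v_*^h+3\kappa P^h\Gamma_t^{h+1}+20\kappa\theta_t^h. \tag{7}$$

*Proof.* We prove (7) and $\underline Q_t^h\le\mathcal T^hV_*^{h+1}\le\overline Q_t^h$ by induction, forward over updates and backward over $h$. Nothing changes between updates.

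Consider an update at $(t,h)$. By monotonicity and the induction hypothesis, every $s<t$ satisfies
$$\underline V_s^{h+1}\le\underline V_t^{h+1}\le V_*^{h+1}\le\overline V_t^{h+1}\le\overline V_s^{h+1},$$
and (7) holds at $s$. Thus Lemma F.4 applies and gives
$$|\hat g_i-\mathcal T^hU_i|\le\theta_t^h,\qquad i=0,\dots,3. \tag{8}$$
It follows that $\hat g_3-\theta_t^h\le\mathcal T^hV_*^{h+1}\le\hat g_1+\theta_t^h$, which preserves the bounds on $\mathcal T^hV_*^{h+1}$.

By (8) and Lemma F.2(d),
$$0\le\hat v_t^h-2v^h[\overline V_t^{h+1}]-\kappa P^h\Gamma_t^{h+1}\le(32+4\kappa)\theta_t^h .$$
Lemma F.2(c), used in both directions between $\overline V_t^{h+1}$ and $V_*^{h+1}$, now gives (7), because $\kappa\ge2$. This completes the induction and proves (5).

For (6), the greedy rule gives $\overline V_t^h(x_t^h)\le(\hat g_1+\theta_t^h)(z_t^h)$. Also $\underline V_t^h(x_t^h)\ge1\wedge(\hat g_3-\theta_t^h)(z_t^h)$. Now use (8) and $\mathcal T^h\underline V_t^{h+1}\le\mathcal T^hV_*^{h+1}\le1$. ∎

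### C.3 Step III: Bound the Sum of Bonuses

*Proof of Theorem 4.2.* Work on the events of Lemmas C.1, F.3 and F.4, which hold together with probability at least $1-\delta$. At each visited pair, with indices omitted,
$$2\wedge\beta b\le(2+\beta\Lambda)q+\beta\sqrt{q(\hat v+1/T)}.$$
This is clear if $q=1$. If $q<1$, then $b=\sqrt q\,\sigma$. In that case either $\sigma^2=\Lambda b$, so that $b=\Lambda q$, or $\sigma^2\le\hat v+1/T$.

By (7) and Lemma C.1,
$$\sum_{t,h}\big(\hat v_t^h(z_t^h)+1/T\big)\lesssim\mathrm{Var}_T+\kappa HR .$$
We have $w\le2\varepsilon+2(2\wedge\beta b)$ and $\beta\Lambda=300(\zeta+2\kappa\iota)$. Summing, and using Cauchy–Schwarz and Lemma C.2, proves (4). Solving (4) for $R$ gives
$$R\lesssim\sqrt{K\iota\,\mathrm{Var}_T}+K\zeta+HK\kappa\iota .$$
Since $\kappa\iota\lesssim K(\iota+\ln N_b)$, Lemma C.1 yields the regret bound. The number of regressions follows from Lemma C.2.

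Finally, Lemma F.3 lets us replace $\mathrm{Var}_T$ by $\sum_tV_*^1(x_t^1)$. The extra term is absorbed, because $\sqrt{K\iota(H\zeta+\iota)}\lesssim K\zeta+HK\iota$. ∎

### C.4 Removing the Bonus Class

*Proof of Theorem 4.3.* For each $(h,f,f',g,v)$, let
$$X_s=u_{f,g,v}(z_s^h)\,\ell_s,\qquad\ell_s=f(z_s^h)-r_s^h-V_{f'}(x_s^{h+1}).$$
Then $|X_s|\le1/8$. There are at most $HN^6$ such tuples. With probability at least $1-\delta$, Lemma F.1(c) and (d) hold with $L=\iota$ for all of them, together with Lemmas C.1 and F.3. Put $c_s=\varepsilon+\zeta_s^h$, so that $\eta\sum_sc_s\le3\iota/16$.

**Correct pairs stay active.** If $f=g^h[V_{f'}]$, then $\mathbb E_s^hX_s\le\eta c_s$. By Lemma F.1(c), $\sum_{s<t}\ln(1+X_s)\le2\iota$ for all $t$.

Define $f_*^{H+1}=0$ and $f_*^h=g^h[V_{f_*^{h+1}}]$. Then $f_*^h\in\mathcal C_t^h$ for all $t$. Backward induction gives $\|V_{f_*^h}-V_*^h\|_\infty\le(H-h+1)\varepsilon$.

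**Active pairs are accurate.** Let $(f,f')$ be active in episode $t$. Take $g=g^h[V_{f'}]$ and $e=f-g$. By Lemma F.2(d), some $v\in\mathcal S^h$ satisfies
$$v^h[V_{f'}]\le v\le v^h[V_{f'}]+16\varepsilon .$$
Write $\ell_s=m-\xi$, where $m=(f-\mathcal T^hV_{f'})(z_s^h)$ and $\xi$ is the noise in Lemma F.2(b). Evaluate $e$, $v$ and $u=u_{f,g,v}$ at $z_s^h$. Since $|m-e|\le\varepsilon$ and $|m|,|e|\le2$,
$$|\mathbb E_s^h\ell_s-e|\le c_s,\qquad\mathbb E_s^h\ell_s^2\le e^2+2v+10c_s .$$
The definition of $u$ gives $4u^2v\le|ue|/2$ and $2u^2e^2\le|ue|/4$. Therefore
$$\mathbb E_s^hX_s-2\mathbb E_s^hX_s^2\ge|ue|/4-3\eta c_s .$$
The pair has passed this test, so Lemma F.1(d) gives
$$\sum_{s<t}\min\Big\{\eta|e(z_s^h)|,\frac{e(z_s^h)^2}{8v(z_s^h)}\Big\}\le16\iota. \tag{9}$$

**Validity.** Define
$$\overline V_t^h=\max_{f\in\mathcal C_t^h}V_f,\qquad\underline V_t^h=V_*^h\wedge\min_{f\in\mathcal C_t^h}V_f,$$
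with both set to zero if $\mathcal C_t^h$ is empty. Since $f_*^h\in\mathcal C_t^h$, condition (5) holds.

Let $\omega_t^h$ be the largest value of $|f-g^h[V_{f'}]|(z_t^h)$ over active pairs with $f'\in\mathcal C_t^{h+1}$, and let $w_t^h=\omega_t^h+\varepsilon$. Every $f\in\mathcal C_t^h$ belongs to such a pair, so
$$\mathcal T^h\underline V_t^{h+1}(z_t^h)-w_t^h\le f(z_t^h)\le\mathcal T^h\overline V_t^{h+1}(z_t^h)+w_t^h .$$
The right inequality and the greedy rule give the first half of (6). The left inequality gives the second half, because $\mathcal T^h\underline V_t^{h+1}(z_t^h)\le V_*^h(x_t^h)\le1$.

**Sum of widths.** The sets $\mathcal C_t^{h+1}$ shrink with $t$. So if $f'\in\mathcal C_t^{h+1}$ and $s<t$, both $V_{f'}$ and $V_*^{h+1}$ lie between $\underline V_s^{h+1}$ and $\overline V_s^{h+1}+H\varepsilon$. By Lemma F.2(c) and $\varepsilon\le\rho_s^h$, the function $v$ in (9) satisfies
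$$8v(z_s^h)\le16v_*^h(z_s^h)+144\rho_s^h=:\sigma_s^2 .$$
The right side depends on neither $t$ nor $f'$.

Apply Lemma 5.1 at each step $h$, with $B=16\iota$, to the errors that attain $\omega_t^h$. Here $B/\eta=256(\zeta+\iota)$. Summing over $h$, and using Cauchy–Schwarz and Lemma C.1, gives
$$R\lesssim J(\zeta+\iota)\dim+H^2\iota+J\sqrt{\iota\dim\cdot(\mathrm{Var}_T+HR)} .$$
Solving for $R$ and using $\dim\ge H$ proves the bound. Lemma F.3 replaces $\mathrm{Var}_T$ as before. ∎

## D Relationship between Widths and Eluder Dimension

Fix $h$ and write $d=d_h$. We begin with the counting argument of Russo and Van Roy (2013).

**Lemma D.1.** Let $S\subseteq[T]$ be nonempty and $\alpha\ge1/T$. Suppose that $e_t\in\mathcal F^h-\mathcal F^h$ and $|e_t(z_t)|>\alpha$ for all $t\in S$. Then, for some $t\in S$, there are at least $|S|/d-1$ disjoint subsets of $S\cap[t-1]$ on each of which $\sum_se_t(z_s)^2>\alpha^2$.

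*Proof.* Process $S$ in increasing order. Put $t$ into the first bin on which $\sum_se_t(z_s)^2\le\alpha^2$, and open a new bin if there is none. Each bin is an $\alpha$-independent sequence, so it has at most $d$ elements. At least $|S|/d$ bins are opened, and the index that opens the last one has the stated property. ∎

*Proof of Lemma 5.1.* Fix $\alpha\ge1/T$, and let $n=\#\{t:|e_t(z_t)|>\alpha\}$. Suppose $n\ge1$. At least $n/2$ of these indices have $\sigma_t^2\le2\Sigma/n$. Apply Lemma D.1 to them.

Each resulting subset contributes at least $\min\{\eta\alpha,n\alpha^2/(2\Sigma)\}$ to the sum in the hypothesis. This is immediate if one of its points has $|e_t(z_s)|\ge\alpha$. Otherwise it follows from $\eta|e_t(z_s)|\ge\eta e_t(z_s)^2/\alpha$. Hence
$$n\le2d\Big(1+\frac B{\eta\alpha}+\frac{2B\Sigma}{n\alpha^2}\Big),\qquad\text{so}\qquad n\le2d+\frac{2dB/\eta+2\sqrt{dB\Sigma}}\alpha .$$
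Integrate over $\alpha\in[1/T,2]$. The range $\alpha<1/T$ contributes at most one. ∎

Versions of the next lemma appear in Ye et al. (2023) and Zhao et al. (2024). We prove the form that we use.

**Lemma D.2.** For any points and any weights with $\sigma_t^2\ge1/T$, we have $\sum_t\big(1\wedge D_t(z_t)^2/\sigma_t^2\big)\le73dJ^3$.

*Proof.* Fix $p\in[1/T,1]$. For each $t$ with $D_t(z_t)^2/\sigma_t^2>p$, choose $e_t$ with $e_t(z_t)^2>p\sigma_t^2\|e_t\|_{t,h}^2$. Then $1/T<|e_t(z_t)|\le2T$ and $1/T\le\sigma_t^2<4T^3$.

Split these indices into at most $8J^2$ dyadic groups, on each of which $|e_t(z_t)|\in(\alpha,2\alpha]$ and $\sigma_t^2\in[\varsigma,2\varsigma)$, with $\alpha\ge1/T$. For $t$ in a group $S$,
$$\sum_{s\in S,\,s<t}e_t(z_s)^2\le2\varsigma\|e_t\|_{t,h}^2\le8\alpha^2/p .$$
Lemma D.1 gives $|S|\le9d/p$. Integrating over $p$ bounds the sum by $1+72dJ^2\ln T$. ∎

## E Proofs of the Lower Bounds

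The statistical parts follow Agarwal et al. (2012) and Zhou et al. (2021). The corruption parts hide a good action, as in Bogunovic et al. (2021).

### E.1 Proof of Theorem 4.5

There are two states, *on* and *off*. Episodes start at *on*, and *off* is absorbing with zero reward. At *on*, there are two kinds of action at step $h$.

- An action $a\in[n]^m$ pays one and moves to *off* with probability
$$p_h(a)=\frac1{4H}\Big(1+\frac\Delta m\sum_{i=1}^m\mathbf 1\{a_i=\vartheta_{h,i}\}\Big).$$
Otherwise it pays zero and stays at *on*. Here $\Delta\in[0,1]$ and $\vartheta_{h,i}\in[n]$.
- An *exit* $j\in[mn]$ moves to *off*. At most one of the $Hmn$ pairs $(h,j)$ pays one, and the others pay zero.

The total reward is at most one. Let $\mathcal F^h$ consist of all backups $\mathcal T^hV$ of all these MDPs. Such a function is determined by one of $n^m(mn+1)$ discrete choices and, in a Lipschitz way, by $\Delta$ and the two values of $V$. Hence $\ln N\lesssim m\ln n+\ln T$.

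For the features, take orthonormal vectors $\mathbf b_{i,k}$, $\mathbf b'_j$ and $\mathbf b_0$. Assign $\frac1m\sum_i\mathbf b_{i,a_i}$ to action $a$, assign $\mathbf b'_j$ to exit $j$, and assign $\mathbf b_0$ to the state *off*. Every backup is linear in these features, with coefficients in $[0,2]$. The eluder bound for bounded linear classes (Russo and Van Roy, 2013) gives $d_h\lesssim mn\ln(mnT)$.

**The statistical term.** Take no paying exit and no corruption. Let $\vartheta$ be uniform and $\Delta=1\wedge\frac m2\sqrt{nH/T}$. Let $M_{t,h,i}=1$ if the action of $\pi_t$ at step $h$ and state *on* lies in $[n]^m$ and has $i$-th coordinate $\vartheta_{h,i}$. Let $M_{t,h,i}=0$ otherwise.

The value of $\pi_t$ is at most $1-\prod_h(1-p_h')$, where $p_h'=\frac1{4H}(1+\frac\Delta m\sum_iM_{t,h,i})$. The optimal value is $1-(1-p^*)^H$, where $p^*=\frac{1+\Delta}{4H}$. Since $(1-p^*)^{H-1}\ge1/2$, telescoping gives
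$$\mathrm{Reg}(T)\ge\frac\Delta{8Hm}\sum_{t,h,i}(1-M_{t,h,i}).$$

Fix $(h,i)$ and all other coordinates of $\vartheta$. Let $\mathbb P_k$ be the law of the run when $\vartheta_{h,i}=k$. Let $\mathbb P_0$ be the law when the $i$-th indicator is removed from $p_h$. Let $T_k$ count the episodes whose planned action at step $h$ has $i$-th coordinate $k$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\mathbb E_0[T_k]\,\frac{\Delta^2}{2Hm^2}.$$
Pinsker's and Jensen's inequalities give
$$\frac1n\sum_k\mathbb E_kT_k\le\frac Tn+\frac{T\Delta}m\sqrt{\frac T{4nH}}\le\frac T2 .$$
The regret averaged over $\vartheta$ is therefore at least $\Delta T/16\ge(T\wedge m\sqrt{nHT})/32$.

**The corruption term.** Take $\Delta=0$, and draw the paying exit $\ell$ uniformly from the $E=Hmn$ pairs. The adversary changes its reward to zero the first $\lfloor\zeta\rfloor$ times it is taken. The optimal value is one, and a policy whose first exit is not $\ell$ has value at most $1/4$.

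Let $T_0=T\wedge\lfloor E\lfloor\zeta\rfloor/2\rfloor$. Let $T_\ell$ count the episodes $t\le T_0$ in which the first exit of $\pi_t$ is $\ell$. If no exit pays, then $\sum_\ell T_\ell\le T_0$. So $T_\ell\le2T_0/E$ with probability at least $1/2$ over the run and a uniform $\ell$.

Since $2T_0/E\le\lfloor\zeta\rfloor$, the corrupted run with paying exit $\ell$ is identical up to time $T_0$ on this event. Since also $2T_0/E\le T_0/2$, the expected regret is at least $3T_0/16\gtrsim T\wedge Hmn\zeta$.

The larger of the two lower bounds proves the theorem. ∎

### E.2 Proof of Theorem 4.4

Use the contexts $[m]$. The domain has $mA$ points, so every class on it has $d\le mA$. Our class is the union of two families.

**The statistical term.** On each of the first $k$ contexts, place an independent copy of the statistical instance above. Use $H=1$, a single coordinate with $A$ values, no exits, and horizon $\lfloor T/k\rfloor\ge A$. Give zero reward at the other contexts. This family has $A^k$ members. Showing each of the $k$ contexts $\lfloor T/k\rfloor$ times forces average regret $\gtrsim\sqrt{kAT}$.

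**The corruption term.** Action 1 always pays $1/2$. All other pairs pay zero, except for at most one pair $\ell$, which pays one. The adversary hides that reward the first $\lfloor\zeta\rfloor$ times it is drawn. This family has at most $mA$ members.

Show $m'=m\wedge\lfloor\sqrt{T/(A\zeta)}\rfloor\ge1$ contexts cyclically, and let $E=m'(A-1)$. If the expected regret with no paying pair is at least $E\lfloor\zeta\rfloor/4$, we are done, since this is $\gtrsim\min\{mA\zeta,\sqrt{AT\zeta}\}$.

Otherwise, one of the $E$ pairs, say $\ell$, is played fewer than $\lfloor\zeta\rfloor/2$ times in expectation. With probability at least $1/2$, it is played at most $\lfloor\zeta\rfloor$ times. On this event, the corrupted run with paying pair $\ell$ is identical. Since $T/m'\ge\sqrt{AT\zeta}\ge4\zeta$, its expected regret is at least
$$\tfrac14(T/m'-1-\zeta)\ge\tfrac18\sqrt{AT\zeta}.\qquad∎$$

## F Technical Lemmas

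**Lemma F.1.** Let $X_s$ be adapted, with conditional expectations $\mathbb E_s$ given the past, and let $L,\lambda>0$. Each statement below holds with probability at least $1-\exp(-L)$, simultaneously for all partial sums.

- (a) If $|X_s|\le1$, then $\sum X_s\le\sum(\mathbb E_sX_s+\mathbb E_sX_s^2)+L$.
- (b) If $X_s\in[0,1]$, then $\sum\mathbb E_sX_s\le(1+\lambda)\sum X_s+(1+1/\lambda)L$.
- (c) If $|X_s|\le1/2$, then $\sum\ln(1+X_s)\le\sum\mathbb E_sX_s+L$.
- (d) If $|X_s|\le1/2$, then $\sum(\mathbb E_sX_s-2\mathbb E_sX_s^2)\le\sum\ln(1+X_s)+L$.

*Proof.* By Ville's inequality, $\sum Y_s\le\sum\ln\mathbb E_s\exp(Y_s)+L$ for all partial sums, with the stated probability. Take $Y_s$ to be $X_s$, $-\lambda X_s$, $\ln(1+X_s)$ and $-\ln(1+X_s)$ in turn. Then use $\ln(1+y)\le y$ and, on the respective ranges,
$$\exp(y)\le1+y+y^2,\qquad\exp(-\lambda y)\le1-\frac{\lambda y}{1+\lambda},\qquad\frac1{1+y}\le1-y+2y^2.\qquad∎$$

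**Lemma F.2.** Let $V,V'\in\mathcal I^{h+1}$.

- (a) $|\mathbb E_t^hV(x_t^{h+1})-P^hV(z_t^h)|\le2\zeta_t^h$.
- (b) The noise $\xi_t[V]=r_t^h+V(x_t^{h+1})-\mathcal T^hV(z_t^h)$ satisfies $|\xi_t[V]|\le2$, $|\mathbb E_t^h\xi_t[V]|\le\zeta_t^h$ and $\mathbb E_t^h\xi_t[V]^2\le2v^h[V](z_t^h)+6\zeta_t^h$.
- (c) $v^h[V]\le2v^h[V']+2P^h|V-V'|$. Also $v^h[\varphi(V)]\le4v^h[V]$ for every 2-Lipschitz $\varphi$.
- (d) If $g_0,g_1,g_2\in[0,2]$ are within $\theta$ of $\mathcal T^h0,\mathcal T^hV,\mathcal T^hV^2$ at $z$, then $|\mathsf v(g_0,g_1,g_2)-v^h[V](z)|\le8\theta$.

*Proof.* For (a), apply Definition 2.1 to $V$ and to $0$. For (b), split the noise into its reward and transition parts. Use (2) for the first, and apply (a) to $(V-P^hV(z_t^h))^2$ for the second. Part (c) follows from $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\mathbb EY^2$ and $\mathrm{Var}\,\varphi(X)\le4\mathrm{Var}X$. In (d), each linear term has error at most $\theta$, and the square has error at most $6\theta$. ∎

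**Lemma F.3.** With probability at least $1-\exp(-\iota)$, we have $\mathrm{Var}_T\le8\sum_tV_*^1(x_t^1)+18H\zeta+64\iota$.

*Proof.* Let $\psi(y)=y-y^2/4$, whose slope on $[0,1]$ lies in $[1/2,1]$. Then $P^h\psi(V)=\psi(P^hV)-\mathbb V^hV/4$. Since $V_*^h(x)\ge\bar r^h(z)+P^hV_*^{h+1}(z)$,
$$v_*^h(z)/4\le\psi(V_*^h(x))-P^h\psi(V_*^{h+1})(z).$$
Let $X_t^h=\psi(V_*^{h+1}(x_t^{h+1}))-P^h\psi(V_*^{h+1})(z_t^h)$. Summing gives
$$\mathrm{Var}_T/4\le\sum_tV_*^1(x_t^1)+\sum_{t,h}X_t^h .$$
By Lemma F.2(a), $\mathbb E_t^hX_t^h\le2\zeta_t^h$ and $\mathbb E_t^h(X_t^h)^2\le v_*^h(z_t^h)+2\zeta_t^h$. Lemma F.1(a), applied to $X_t^h/8$, gives
$$\sum_{t,h}X_t^h\le2H\zeta+(\mathrm{Var}_T+2H\zeta)/8+8\iota .$$
Rearranging proves the claim. ∎

**Lemma F.4.** In Algorithm 2, the following holds with probability at least $1-\delta/2$ for every regression that is solved. Write its target as $U=\varphi(V)$, where $V\in\{\overline V_t^{h+1},\underline V_t^{h+1}\}$ and $\varphi(y)\in\{0,y,y^2\}$. Suppose that, for all $s<t$, both $V$ and $V_*^{h+1}$ lie between $\underline V_s^{h+1}$ and $\overline V_s^{h+1}$, and
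$$(\sigma_s^h)^2\ge v_*^h(z_s^h)\vee\kappa P^h\Gamma_s^{h+1}(z_s^h).$$
Then $|\hat f_t^h[U]-g^h[U]|\le\beta D_t^h$. The same holds in Algorithm 1, where all functions at step $H+1$ are zero and no bonus class is needed.

*Proof.* We omit step indices. The uncertainty decreases with time, so both algorithms always have $\sigma_s^2\ge\Lambda D_s(z_s)\vee T^{-1}$. Hence
$$|e(z_s)|/\sigma_s^2\le\|e\|_s/\Lambda\qquad\text{for all }e\in\mathcal F-\mathcal F. \tag{10}$$

**A fixed error and a fixed noise sequence.** Fix $e\in\mathcal F-\mathcal F$ and $k\in\{1,\kappa\}$. Fix an adapted sequence with $|\xi_s|\le2$ and $|\mathbb E_s\xi_s|\le2\zeta_s$. We claim that, with probability at least $1-3J\exp(-k\iota)$, every $t$ satisfies
$$\Big(\mathbb E_s\xi_s^2\le\frac{8\sigma_s^2}k+8\zeta_s\ \text{ for all }s<t\Big)\ \Longrightarrow\ \sum_{s<t}\frac{e(z_s)\xi_s}{\sigma_s^2}\le30\sqrt\iota\,\|e\|_t. \tag{11}$$

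For $j=0,\dots,2J$, let
$$a_s=k\sqrt\iota\,2^{-j}e(z_s)\sigma_s^{-2}\,\mathbf 1\{\|e\|_s\le2^j\}.$$
By (10), $|a_s|\le\frac12\wedge\frac{k\iota}\zeta$. Apply Lemma F.1(a) to $a_s\xi_s$ with $L=k\iota$, for each $j$.

Given $t$, take the least $j$ with $\|e\|_t\le2^j$. It exists because $\|e\|_t\le3T^2$. The indicators then equal one for $s<t$. Under the premise of (11),
$$\sum_{s<t}a_s\mathbb E_s\xi_s\le2k\iota,\qquad\sum_{s<t}a_s^2\mathbb E_s\xi_s^2\le8k\iota+4k\iota .$$
So $\sum_{s<t}a_s\xi_s\le15k\iota$. Since $2^j\le2\|e\|_t$, this proves (11).

**Union bound.** By Lemma C.2, each of $\overline V_t$ and $\underline V_t$ is built from at most $K+1$ members of $\mathcal F$ and $K+1$ members of $\mathcal B$. Replace these by elements of $T^{-2}$-covers. This gives a fixed set of at most $2(NN_b)^{K+1}$ functions $V'$ that approximates every possible $V$ within $(1+\beta)T^{-2}\le2/T$.

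For each such $V'$, let $V_s'=(V'\vee\underline V_s)\wedge\overline V_s$. This function is determined before episode $s$. Define
$$\xi_s^*=\xi_s[\varphi(V_*)],\qquad\xi_s^\circ=\xi_s[\varphi(V_s')]-\xi_s^* .$$
Both are bounded by $2$ in absolute value, and their conditional means are bounded by $2\zeta_s$ in absolute value.

Apply (11) to $\xi^*$ with $k=1$ and to $\xi^\circ$ with $k=\kappa$. Do so for all $h$, $\varphi$ and $V'$, and for every $e'=f'-g$, where $f'$ lies in a fixed $T^{-2}$-cover of $\mathcal F$ contained in $\mathcal F$ and $g\in\mathcal N$. By the choice of $\kappa$, the total failure probability is at most $27HJN^2\exp(-\iota)\le\delta/2$. In Algorithm 1, only $\xi^*$ is needed.

The hypotheses of the lemma imply both premises. First, Lemma F.2(b) and (c) give
$$\mathbb E_s(\xi_s^*)^2\le8v_*(z_s)+6\zeta_s .$$
Second, $(\xi_s^\circ)^2/4$ is a $[0,1]$-valued function of the next state, and $|V_s'-V_*|\le\Gamma_s\le1$. So Lemma F.2(a) gives
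$$\mathbb E_s(\xi_s^\circ)^2\le4P\Gamma_s(z_s)+8\zeta_s\le4\sigma_s^2/\kappa+8\zeta_s .$$

**Least squares.** Let $g=g[U]$ and $e=\hat f_t[U]-g$. Optimality of $\hat f_t[U]$ gives
$$\|e\|_t^2-1\le2\sum_{s<t}\frac{e(z_s)}{\sigma_s^2}\Big(\xi_s[U]+(\mathcal TU-g)(z_s)\Big).$$
We bound the sum on the right in four parts.

1. By (10), the term $\mathcal TU-g$ contributes at most $T\varepsilon\|e\|_t/\Lambda\le2\sqrt\iota\|e\|_t$.
2. Choose $V'$ within $2/T$ of $V$. Since $\underline V_s\le V\le\overline V_s$, we also have $\|V_s'-V\|_\infty\le2/T$. So $|\xi_s[U]-\xi_s^*-\xi_s^\circ|\le8/T$. By Cauchy–Schwarz, $\sum_s|e(z_s)|/\sigma_s^2\le T\|e\|_t$. Replacing $\xi_s[U]$ by $\xi_s^*+\xi_s^\circ$ therefore costs at most $8\|e\|_t$.
3. Choose $e'$ from the union bound with $\|e-e'\|_\infty\le T^{-2}$. Replacing $e$ by $e'$ costs at most $4$, and $\|e'\|_t\le2\|e\|_t$.
4. By (11), the remaining sum is at most $60\sqrt\iota\|e'\|_t\le120\sqrt\iota\|e\|_t$.

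Since $\|e\|_t\ge1$ and $\iota\ge1$, we obtain $\|e\|_t\le269\sqrt\iota\le\beta$. The definition of $D_t$ completes the proof. ∎
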